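# WHEN GENERATION LIMITS DESTROY GLOBAL CONVERGENCE IN THE DISTRIBUTED GAME OF POWER GENERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Hoang and Ahn proposed two distributed algorithms for a quadratic power generation game with generation limits, and proved local convergence when the consensus filters are fast. We ask whether the convergence is in fact global. For the algorithm that estimates the aggregate it is, for all filter speeds and all positive initial multipliers. For the algorithm that estimates each action separately it is not. For a game of two neighboring players in any sufficiently large network of bounded degree, with parameters off an explicit hypersurface, there are linearly growing solutions for every small filter time constant $\epsilon$. This holds even if no limit is active at the equilibrium. Under a sign condition these solutions contain an open set. Their running averages bounce between the generation limits like a billiard ball. For any number of players, we prove convergence from calibrated states of size up to order $\epsilon^{-1}\log(1/\epsilon)$, provided the initial products of paired multipliers are at most $1/\epsilon$. Symmetric two-player games show that this order is sharp.

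*Key words and phrases.* Aggregative game, distributed algorithm, singular perturbation, region of attraction, billiard, smart grid.

## 1. Introduction

Electricity users who own generators compete through the price of power, and in a large grid each must learn about the others from its neighbors. A common design runs a slow gradient law on top of fast consensus filters. Nguyen, Hoang and Ahn [13] developed this design for a generation game in which each player follows the filters at its own rate, as in [12]. They handle the limits $|x_i|\le\delta_i$ with the smooth multiplier law of [5],

$$\dot\lambda_i^\pm=\lambda_i^\pm(\pm x_i-\delta_i),\qquad \lambda_i^\pm(0)>0. \tag{1}$$

We keep the numbering of their two constrained algorithms. Algorithm 2 estimates the aggregate, and Algorithm 3 estimates each action separately. For both, the reduced and boundary-layer models are globally stable, yet the convergence theorem is local. The two behave alike in the simulations of [13]. We ask whether this locality is only an artifact of the proofs.

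Earlier work suggests that it might be. Fast estimation gives global convergence in strongly monotone games with Lipschitz gradients, in continuous time [8] and in discrete time [2], but these schemes do not use (1). A related optimization scheme that does use (1) has a non-local stability result [10]. The counterexample in [15] for primal-dual dynamics concerns the uniformity of the rate, not convergence itself. On the other hand, fast stable dynamics can destroy global stability of nonlinear systems through peaking [14]. We know of no earlier divergence result, or sharp basin estimate, for equilibrium seeking based on (1).

Our first contribution is that Algorithm 2 converges globally, without time-scale separation or strict complementarity (Theorem 4.1). The proof uses passivity, in the spirit of [8, 9].

Our second and main contribution is that, for two neighboring players in a large sparse network with generic parameters, no increase in filter speed makes Algorithm 3 globally convergent (Theorem 5.5). The multipliers act as two receding walls between which $\int x_i\,dt$ bounces. The bouncing locks onto a frequency at which the filters supply energy, so the amplitude grows as the walls recede.

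Our third contribution is the size of the region of attraction. Its radius is at least of order $\epsilon^{-1}\log(1/\epsilon)$ for the calibrated states specified in Theorem 6.1. Symmetric examples attain this order, with an explicit threshold (Theorem 6.2).

Several ideas are borrowed from other fields. Exponential walls are replaced by hard ones in cosmological billiards [3], and the unfolding of impacts is due to Zhuravlev [17]. Growth at a locked frequency is known as autoresonance [1, 6]. Sums over odd harmonics are classical in relay control [16].

Section 2 collects preliminaries and Section 3 describes the game. Section 4 treats Algorithm 2, and Sections 5 and 6 treat Algorithm 3. Section 7 gives an example and Section 8 concludes. The proofs are in the Appendix.

Matrices are in bold, $\mathbf B_j$ is column $j$ of $\mathbf B$, and $\mathrm i=\sqrt{-1}$. The letters $a,C$ denote positive constants that may change from line to line.

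## 2. Preliminary

**2.1. The consensus filter.** Let $\mathbf L$ be the Laplacian of a connected undirected graph on $n$ units, and let $\mathbf E=\operatorname{diag}(\epsilon_i)$ with $\epsilon_i>0$. We write $z=\mathcal F[v]$ for the output of the filter of [7],

$$\mathbf E\dot z=v-(\mathbf I+\mathbf L)z-\mathbf L\mu,\qquad \mathbf E\dot\mu=\mathbf Lz. \tag{2}$$

With $\mu$ taken modulo constant vectors, (2) is exponentially stable. For constant $v$, every $z_i$ tends to the average of $v$ (Appendix A). If all $\epsilon_i=\epsilon$, the transfer matrix is $\mathbf H(\epsilon s)$, where

$$\mathbf H(s)=\big((s+1)\mathbf I+\mathbf L+\mathbf L^2/s\big)^{-1},\qquad \mathbf H(0)=\mathbf 1\mathbf 1^\top/n. \tag{3}$$

**2.2. Standard facts.** We use Barbalat's lemma [11], Helly's selection theorem and the Schauder–Tychonoff theorem. We also use the following consequence of degree theory. If continuous maps converge locally uniformly to a $C^1$ map with a nondegenerate zero, then they eventually have zeros converging to it.

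## 3. Game formulation

Let $V$ be the set of units and $P\subseteq V$ the set of players. Put $v_j=x_j-c_j$ for $j\in P$ and $v_j=-c_j$ otherwise, where the $c_j$ are constant loads. We measure $x_i$ from the midpoint of its range and absorb constants. Player $i$ in [13] then minimizes

$$f_i=\phi_ix_i^2+\psi_ix_i+\rho\,v_i\sum_{j\in V}v_j\qquad\text{over } |x_i|\le\delta_i. \tag{4}$$

Throughout, $\rho>0$, $\delta_i>0$ and $2\phi_i+\rho>0$. For two or more players, the last condition follows from the assumption $\phi_i>(|P|-3)\rho/2$ of [13].

The pseudo-gradient is $\mathbf Qx+b$ with $\mathbf Q=\operatorname{diag}(2\phi_i+\rho)+\rho\mathbf 1\mathbf 1^\top\succ0$. Hence there is a unique Nash equilibrium $x^*$, with unique multipliers $\lambda^*$. Put $\nu=\lambda^+-\lambda^-$. Both algorithms consist of (1) and

$$\dot x_i=-k\big(2\phi_ix_i+\psi_i+\rho v_i+\rho Y_i+\nu_i\big),\qquad k>0, \tag{5}$$

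where $Y_i$ is an estimate of $\sum_jv_j$.

A tilde denotes deviation from equilibrium. As in [5], let

$$U_0=\frac{|\tilde x|^2}{2k}+\sum_{i,\pm}\big(\lambda_i^\pm-\lambda_i^{\pm*}\log\lambda_i^\pm\big).$$

This function is bounded below, and complementary slackness gives

$$\dot U_0=\tilde x^\top(\dot x/k+\tilde\nu)-\mathcal S,\qquad \mathcal S=\sum_{i,\pm}(\delta_i\mp x_i^*)\lambda_i^\pm\ge0. \tag{6}$$

By (1), $\lambda_i^+\lambda_i^-$ decays like $e^{-2\delta_it}$. So $\tilde\nu\to0$ implies $\lambda\to\lambda^*$.

## 4. Global convergence when the aggregate is estimated

Up to the signs of the filter states, Algorithm 2 is (1), (5) and

$$z=\mathcal F[v],\quad w=\mathcal F[\dot v],\quad \dot y_i=-\gamma_i(y_i-z_i)+w_i,\quad Y_i=ny_i. \tag{7}$$

**Theorem 4.1.** *For every connected graph and all positive $\epsilon_i,\gamma_i,k$, every solution of Algorithm 2 with positive initial multipliers satisfies $(x,\lambda)\to(x^*,\lambda^*)$.*

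*Proof.* See Appendix B.

## 5. Unbounded solutions when each action is estimated

From now on all $\epsilon_i=\epsilon$. Let $\mathbf a_j$ be column $j$ of the adjacency matrix and $n_j$ the degree of unit $j$. With the same sign convention, Algorithm 3 is (1), (5) and

$$\begin{gathered}z_{\cdot j}=\mathcal F[\mathbf a_j],\qquad w_{\cdot j}=\mathcal F[\mathbf a_jv_j],\qquad w^d_{\cdot j}=\mathcal F[\mathbf a_j\dot v_j],\\ \dot y_{ij}=-\gamma_iy_{ij}+\frac{\gamma_iw_{ij}+w^d_{ij}}{z_{ij}},\qquad Y_i=v_i+\sum_{j\ne i}y_{ij}.\end{gathered} \tag{8}$$

We call a state *calibrated* if three conditions hold:

- the filters with constant input are at rest;
- the state of each filter $w^d_{\cdot j}$ equals the time derivative of the state of $w_{\cdot j}$;
- $y_{ij}=w_{ij}/z_{ij}$.

Let $\eta$ collect the states of the filters $w_{\cdot j}$, $j\in P$, measured from their rest values for $x=0$. Calibration leaves $x,\lambda,\eta$ free. If the filters $w_{\cdot j}$, $j\in P$, are also at rest, then $y_{ij}=v_j$ and we say that the estimates are *exact*.

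**Lemma 5.1.** *Put $d_i=2(\phi_i+\rho)$ and $\mathbf D=\operatorname{diag}(d_i)$. Algorithm 3 gives*

$$\dot x=-k(\mathbf Dx+\mathbf C\eta+b+r+\nu),\qquad \epsilon\dot\eta=\mathbf A\eta+\mathbf Bx. \tag{9}$$

*Here $\mathbf A$ is Hurwitz, and $\mathbf G(s)=\mathbf D+\mathbf C(s\mathbf I-\mathbf A)^{-1}\mathbf B$ satisfies*

$$G_{ii}=d_i,\qquad G_{ij}(s)=\frac{\rho n}{n_j}\big(\mathbf H(s)\mathbf a_j\big)_i\quad(i\ne j),\qquad \mathbf G(0)=\mathbf Q. \tag{10}$$

*From a calibrated state, $r\equiv0$. From a nearby state, the $z_{ij}$ stay bounded away from zero and*

$$|r(t)|\le\beta e^{-at}\Big(1+\sup_{s\le t}|\eta(s)|\Big), \tag{11}$$

*where $\beta\to0$ as the initial state tends to the calibrated one.*

*Proof.* See Appendix B.

If the multipliers are deleted, (9) with $r=0$ is affine and is globally exponentially stable for small $\epsilon$ [11, Theorem 11.4]. The divergence below is therefore caused by the multipliers. To describe it, put $h=k\epsilon$, let a prime denote $d/d\tau$ with $\tau=t/\epsilon$, and define

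$$\begin{gathered}\ell_i=-\log\Big(\epsilon^2\sqrt{\lambda_i^+\lambda_i^-}\Big),\qquad \theta_i=\frac{\log(\lambda_i^+/\lambda_i^-)}{2\ell_i},\qquad \xi_i=\frac{\epsilon x_i}{\ell_i},\\ W_i=\frac{2k\epsilon^2(\lambda_i^++\lambda_i^-)}{\ell_i^2},\qquad u_i=\sqrt{\xi_i^2+W_i}.\end{gathered}$$

Then $\dot\ell_i=\delta_i$ and $\frac{d}{dt}(\ell_i\theta_i)=x_i$. Dropping the index, we have $W=4k\ell^{-2}e^{-\ell}\cosh(\ell\theta)$ and

$$\begin{aligned}\theta'&=\xi-\epsilon\delta\theta/\ell,\\ \xi'&=\Phi-\epsilon\delta\xi/\ell-\tfrac12\ell W\tanh(\ell\theta),\\ (u^2)'&=2\xi\Phi-2\epsilon\delta u^2/\ell-\epsilon\delta W,\end{aligned} \tag{12}$$

where $\Phi_i=-h\epsilon(\mathbf Dx+\mathbf C\eta+b+r)_i/\ell_i$.

Let $\Theta$ be the even 4-periodic triangle wave with $\Theta(\varphi)=\varphi-1$ on $[0,2]$.

**Lemma 5.2.** (Hard-wall limit) *Consider a sequence of solutions of (12) on a fixed interval $[0,\bar\tau]$, with $\epsilon\le1$, $\ell(0)\to\infty$, and $u,\Phi$ uniformly bounded. Then $\int W\to0$. Along a subsequence, $\theta,u$ converge uniformly and $\xi$ converges pointwise, uniformly on compact intervals where the limit has $|\theta|<1$. On any interval where the limit has $u>0$, it satisfies*

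$$\theta=\Theta(\varphi),\qquad \xi=u\Theta'(\varphi)\ \text{a.e.},\qquad \varphi'=u.$$

*Proof.* See Appendix B.

Now let $P=\{1,2\}$, and write $j$ for the player other than $i$. With $\zeta\approx\epsilon\eta/t$, the limit of (9) as $t\to\infty$ is a billiard in the square $|\theta_i|\le1$, coupled to the filters:

$$\varphi_i'=u_i,\qquad u_i'=-h\Big(d_iu_i+\Theta'(\varphi_i)\frac{(\mathbf C\zeta)_i}{\delta_i}\Big),\qquad \zeta'=\mathbf A\zeta+\sum_{i}\mathbf B_i\delta_iu_i\Theta'(\varphi_i). \tag{13}$$

Put $\Gamma_i=(\delta_j/\delta_i)G_{ij}$, $\vartheta_1=\vartheta$, $\vartheta_2=-\vartheta$, and

$$F_i(\omega,\vartheta)=d_i+\sum_{m\in\mathbb Z\text{ odd}}\frac{4}{\pi^2m^2}\,\Gamma_i(\mathrm im\omega)\,e^{\mathrm im\vartheta_i}. \tag{14}$$

This is the mean damping of player $i$ when both players follow square waves of frequency $\omega$ and phase difference $\vartheta$. At a zero of $F=(F_1,F_2)$ define

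$$\kappa_1=-\omega\partial_\vartheta F_1,\quad \kappa_2=\omega\partial_\vartheta F_2,\quad \kappa=\kappa_1+\kappa_2,\quad J=\omega(\kappa_2\partial_\omega F_1+\kappa_1\partial_\omega F_2).$$

**Lemma 5.3.** (Periodic orbit) *Suppose $F(\omega,\vartheta)=0$ with $\omega,\kappa,J>0$ and $J\ne\kappa(d_1+d_2)$. For small $h>0$, system (13) has a periodic orbit with $u_i=2\omega/\pi+o(1)$. Its return map is differentiable and hyperbolic at the fixed point. All its eigenvalues lie inside the unit circle if $J<\kappa(d_1+d_2)$.*

*Proof.* See Appendix B.

In a large network these conditions are governed by the number

$$\chi=(\phi_1-\phi_2)\Big(\frac{\delta_2^2}{n_2}-\frac{\delta_1^2}{n_1}\Big).$$

**Lemma 5.4.** *Fix $\phi_i,\delta_i,\rho$ and $\Delta$. There is $n_0$ with the following property. Suppose the graph is connected, $n\ge n_0$, all degrees are at most $\Delta$, the two players are adjacent, and $\chi\neq0$. Then $F$ has a zero with $a\sqrt n\le\omega\le C\sqrt n$ and $\kappa,J>0$, at which $\kappa(d_1+d_2)-J$ has the sign of $\chi$.*

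*Proof.* See Appendix B.

**Theorem 5.5.** *Take a two-player game and a graph as in Lemma 5.4, with arbitrary $\psi_i,c_j$ and $k>0$. There is $\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and all $\gamma_i>0$, Algorithm 3 has a solution from a calibrated state with the following properties for $i=1,2$:*

1. *$a\sqrt n/\epsilon\le\limsup_{t\to\infty}|x_i(t)|/t\le C\sqrt n/\epsilon$, where $a,C$ depend only on $\phi_i,\delta_i,\rho,\Delta$.*
2. *The limit points of $t^{-1}\int_0^tx_i\,ds$ fill the interval $[-\delta_i,\delta_i]$.*

*If $\chi>0$, these properties hold for a nonempty open set of initial states of the full algorithm.*

*Proof.* See Appendix B.

**Remark 1.** For equal degrees, $\chi>0$ means that the player with the steeper cost has the narrower range. Since the $\psi_i$ are arbitrary, $x^*$ may lie strictly inside the limits. Thus the locality in [13, Theorem 6.3] cannot be removed, even when no constraint is active.

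## 6. The size of the region of attraction

Put $\Lambda=\log(1/\epsilon)$ and $\bar\lambda=\sum_i(\lambda_i^++\lambda_i^-)$.

**Theorem 6.1.** *Take any game (4), with any number of players, any connected graph and any $k>0$. There are $X_0,\epsilon_0>0$ such that, for all $\epsilon<\epsilon_0$ and $\gamma_i>0$, Algorithm 3 converges to $(x^*,\lambda^*)$ from every calibrated state with*

$$|x|^2+|\eta|^2+\bar\lambda\le(X_0\Lambda/\epsilon)^2,\qquad \lambda_i^+\lambda_i^-\le1/\epsilon\quad(i\in P).$$

*Proof.* See Appendix B.

We call a two-player problem *symmetric* if $\phi_1=\phi_2$, $\delta_1=\delta_2$, $x^*=0$, and a graph automorphism exchanges the players. For such a problem put

$$R(\omega)=F_1(\omega,\pi)=d_1-\frac8{\pi^2}\sum_{m=1,3,5,\dots}\frac{\operatorname{Re}G_{12}(\mathrm im\omega)}{m^2}.$$

This function is continuous, with $R(0)=d_1-\rho>0$ and $R(\infty)=d_1>0$.

**Theorem 6.2.** *In a symmetric problem, fix $X>0$. Start Algorithm 3 with exact estimates, all multipliers equal to $1$, and $x_1=-x_2=X\Lambda/\epsilon$. For all sufficiently small $\epsilon$ the following hold.*

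1. *If $R>0$ on $[0,\pi X/4]$, the solution converges to the equilibrium.*
2. *If $R(\omega_0)<0$ for some $\omega_0\in(0,\pi X/4)$, then $0<\limsup_{t\to\infty}|x_1(t)|/t<\infty$.*

*Proof.* See Appendix B.

So if $R$ changes sign at its first zero $\omega_-$, the threshold between convergence and divergence for these initial states is

$$x_1(0)\sim\frac{4\omega_-}{\pi}\cdot\frac{\log(1/\epsilon)}{\epsilon}.$$

## 7. An example with 118 units

Consider a symmetric problem with adjacent players on a ring of $n=118$ units. Diagonalizing $\mathbf L$ in (10) gives

$$G_{12}(s)=\rho\sum_\alpha\frac{\cos^2\alpha}{s+1+l+l^2/s},\qquad l=2-2\cos\alpha,$$

where $\alpha$ runs over the $n$ multiples of $2\pi/n$ in $(-\pi,\pi]$. Every term has nonnegative real part on the imaginary axis.

At $s=\mathrm i$, the real part of a term is $\cos^2\alpha/(2-l^2+l^3)$. This is at least $\frac12\cos^2\alpha$ when $|\alpha|\le\pi/3$. Moreover,

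$$\sum_{|\alpha|\le\pi/3}\cos^2\alpha=\frac{39}2+\frac{\sin(78\pi/118)}{2\sin(2\pi/118)}>27.$$

Hence $R(1)<2\phi_1+2\rho-108\rho/\pi^2$, which is negative for $\phi_1\le4\rho$.

For such costs and small $\epsilon$, every $X>4/\pi$ gives a divergent solution. The order $\epsilon^{-1}\log(1/\epsilon)$ in Theorem 6.1 therefore cannot be improved. On the same network, Algorithm 2 converges from every initial state with positive multipliers.

## 8. Conclusion

The two constrained algorithms of [13] have different global behavior. Estimating the aggregate gives global convergence for all filter speeds. Estimating each action gives a large region of attraction, outside which the multipliers can sustain linear growth however fast the filters are. Our divergence results concern two players. We have not treated more players, or the case $\chi=0$ outside symmetric problems.

## Appendix A

(Communication graph) The adjacency matrix has entry $1$ for neighbors and $0$ otherwise. The Laplacian $\mathbf L$ is the degree matrix minus the adjacency matrix. It is positive semidefinite, its kernel is spanned by $\mathbf 1$, and $\|\mathbf L\|\le2\Delta$ if all degrees are at most $\Delta$. Along (2),

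$$\tfrac12\tfrac d{dt}\big(z^\top\mathbf Ez+\mu^\top\mathbf E\mu\big)=z^\top v-z^\top(\mathbf I+\mathbf L)z. \tag{15}$$

For $v=0$, LaSalle's principle gives $z\to0$ and $\mathbf L\mu\to0$. The convergence is exponential by linearity. At rest, $\mathbf Lz=0$ and $\mathbf 1^\top z=\mathbf 1^\top v$.

## Appendix B

**Proof of Theorem 4.1.** The state of the filter $w$ and the derivative of the state of the filter $z$ solve (2) with the same input. So $w-\dot z$ decays exponentially. The same is true of $p_i=y_i-z_i$, because $\dot p_i=-\gamma_ip_i+w_i-\dot z_i$.

Let $U=U_0+\frac{\rho n}2(\tilde z^\top\mathbf E\tilde z+\tilde\mu^\top\mathbf E\tilde\mu)$. When (6) and (15) are added, the terms $\rho n\sum_i\tilde x_i\tilde z_i$ cancel:

$$\dot U=-\sum_{i\in P}\big((2\phi_i+\rho)\tilde x_i^2+\rho n\tilde x_ip_i\big)-\rho n\,\tilde z^\top(\mathbf I+\mathbf L)\tilde z-\mathcal S\le-a(|\tilde x|^2+|\tilde z|^2)+C|p|^2.$$

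Thus the solution is bounded and $\tilde x,\tilde z\in L^2$. All time derivatives of the state are bounded, so Barbalat's lemma gives $\tilde x,\tilde z\to0$ and then $\dot x\to0$. Now (5) gives $\tilde\nu\to0$. ∎

**Proof of Lemma 5.1.** The rest value of $z_{ij}$ is $n_j/n$. For $p_{ij}=y_{ij}-w_{ij}/z_{ij}$ we have

$$\dot p_{ij}=-\gamma_ip_{ij}+\frac{w^d_{ij}-\dot w_{ij}}{z_{ij}}+\frac{w_{ij}\dot z_{ij}}{z_{ij}^2},\qquad y_{ij}=\frac n{n_j}w_{ij}+\Big(\frac1{z_{ij}}-\frac n{n_j}\Big)w_{ij}+p_{ij}.$$

The quantities $z_{ij}-n_j/n$, $\dot z_{ij}$ and $w^d_{ij}-\dot w_{ij}$ are outputs of unforced copies of (2). So are the deviations of $w_{ij}$ from rest for $j\notin P$.

From a calibrated state they all vanish, and so does $p$. Then $y_{ij}=nw_{ij}/n_j$, and substitution in (5) gives (9) and (10) with $r=0$. From a nearby state they are small and decay exponentially. Variation of constants for $p$ then gives (11). ∎

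**Proof of Lemma 5.2.** Since $W\le u^2$ is bounded, $|\theta|\le1+o(1)$. Hence $\theta$ and $u^2$ are uniformly Lipschitz, and

$$(\theta\xi)'=O(1)-\tfrac12\ell W\,\theta\tanh(\ell\theta).$$

The factor $\theta\tanh(\ell\theta)$ is nonnegative, and it is at least $1/4$ when $|\theta|\ge1/2$ and $\ell$ is large. When $|\theta|\le1/2$, we have $\ell W\to0$ uniformly. Integration gives $\int\ell W=O(1)$. Therefore $\int W\to0$, and $\xi$ has uniformly bounded variation.

The Arzelà–Ascoli and Helly theorems give a convergent subsequence. Its limit satisfies $|\theta|\le1$, and $\theta'=\xi$ and $|\xi|=u$ almost everywhere.

On compact intervals where the limit has $|\theta|<1$, the wall term in (12) tends to zero uniformly. There $\xi$ is uniformly Lipschitz and converges uniformly. If $u>0$, its limit cannot change sign there.

Where $\theta>0$ we have $\xi'\le C$, so the limit cannot jump from $-u$ to $u$. It keeps its direction until $\theta=1$, and it must reverse there because $\theta\le1$. The lower wall is symmetric. This is the asserted motion. ∎

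**Proof of Lemma 5.3.** Write $\langle\cdot\rangle$ for the mean over a period and $\Gamma[\cdot]$ for the periodic response of a stable filter.

*Step 1: existence.* For $(\omega,\vartheta)$ near the given zero, put

$$T=\pi/\omega,\qquad S_1=\operatorname{sgn}\sin(\omega\tau-\vartheta),\qquad S_2=\operatorname{sgn}\sin\omega\tau.$$

By Parseval's identity, $F_i=d_i+\langle S_i\Gamma_i[S_j]\rangle$. We seek $T$-periodic functions $u_i$ with mean $2/T$ that solve

$$u_i'=-h\big(d_iu_i+S_i\Gamma_i[S_ju_j]\big).$$

For small $h$, the zero-mean part of this equation has a unique solution $u_i=2/T+O(h)$, by contraction. After rescaling the period, it depends continuously on $(\omega,\vartheta)$.

The mean of the equation reads $F+O(h)=0$. The Jacobian determinant of $F$ at the given zero is $J/\omega^2\ne0$. By Section 2.2 there are solutions $(\omega_h,\vartheta_h)$ tending to that zero.

Let $\varphi_i$ be the primitive of $u_i$ that vanishes at an upward jump of $S_i$. It gains exactly $2$ between jumps, so $\Theta'(\varphi_i)=S_i$. With $\zeta$ the periodic response, we have an orbit of (13) that is $2T$-periodic, with $\varphi_i$ taken modulo $4$.

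*Step 2: linearization.* All collisions are transversal. Including the saltation terms [4], the variational equations are

$$\hat\varphi_i''+h\Big(d_i\hat\varphi_i'+S_i\frac{(\mathbf C\hat\zeta)_i}{\delta_i}+\hat\varphi_i\,S_i'\frac{(\mathbf C\zeta)_i}{\delta_iu_i}\Big)=0,\qquad \hat\zeta'=\mathbf A\hat\zeta+\sum_i\mathbf B_i\delta_i(S_i\hat\varphi_i)'. \tag{16}$$

Here $S_i'$ is a sum of Dirac masses. A collision of player $i$ changes only $\hat\varphi_i'$ and $\hat\zeta$, by multiples of the continuous quantity $\hat\varphi_i$. The jumps for the two players therefore commute.

If the players collide simultaneously, the flow near the orbit has finitely many smooth branches, one for each order of the collisions. By commutation, these branches have the same derivative on the orbit. So the return map is differentiable at its fixed point in all cases.

Use the variable $\hat\zeta-\sum_i\mathbf B_i\delta_iS_i\hat\varphi_i$ in place of $\hat\zeta$. As $h\to0$, the monodromy matrix then approaches block triangular form, with a bounded off-diagonal block. Its diagonal blocks are a unipotent $4\times4$ matrix and $e^{2T\mathbf A}$. Thus exactly four multipliers are near $1$, and the others are inside the unit circle.

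*Step 3: the four critical multipliers.* Substitute $\hat\varphi=e^{\sigma\tau}p$ in (16), with $p$ being $T$-periodic and $e^{-\sigma\tau}\hat\zeta$ being $T$-antiperiodic. With $\partial=d/d\tau$ and $\Gamma_i^\sharp(s)=s\Gamma_i(s)$, we obtain $(\partial+\sigma)^2p+h\mathcal M(\sigma)p=0$, where

$$(\mathcal M(\sigma)p)_i=d_i(\partial+\sigma)p_i+S_i\,\Gamma_i^\sharp(\partial+\sigma)[S_jp_j]+p_i\,S_i'\frac{(\mathbf C\zeta)_i}{\delta_iu_i}.$$

On a small fixed disk about $\sigma=0$, the operator $\mathcal M(\sigma)$ is analytic and uniformly bounded from periodic Lipschitz functions to periodic measures. On that disk, $(\partial+\sigma)^2$ has a bounded inverse from zero-mean measures to zero-mean Lipschitz functions.

The zero-mean part of the equation therefore determines $p-\langle p\rangle$ as a linear function of $\langle p\rangle$, of norm $O(h)$. The mean part becomes

$$\big(\sigma^2\mathbf I+h\mathbf M_h(\sigma)\big)\langle p\rangle=0.$$

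The $2\times2$ matrix $\mathbf M_h$ is analytic and is real for real $\sigma$. As $h\to0$, it converges uniformly to

$$\mathbf M_0=\begin{pmatrix}d_1\sigma-N_1(0)&N_1(\sigma)\\N_2(\sigma)&d_2\sigma-N_2(0)\end{pmatrix},\qquad N_i(\sigma)=\sum_{m\text{ odd}}\frac{4\,\Gamma_i^\sharp(\sigma+\mathrm im\omega)}{\pi^2m^2}e^{\mathrm im\vartheta_i}.$$

For the diagonal entries we used $\langle S_i'\,\Gamma_i[S_j]\rangle=-N_i(0)$. Differentiating (14) and using $F_i=0$ gives

$$N_i(0)=-\kappa_i,\qquad d_i+N_i'(0)=\omega\partial_\omega F_i. \tag{17}$$

Hence $\operatorname{tr}\mathbf M_0=\kappa+(d_1+d_2)\sigma$ and $\det\mathbf M_0=J\sigma+O(\sigma^2)$.

The time shift $\hat\varphi=u$ solves (16), so $\det\mathbf M_h(0)=0$. Write $\det\mathbf M_h=\sigma J_h(\sigma)$, so that $J_h(0)\to J$. Besides $\sigma=0$, the exponents solve

$$\sigma^3+h\sigma\operatorname{tr}\mathbf M_h(\sigma)+h^2J_h(\sigma)=0. \tag{18}$$

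Rescale $\sigma$ by $h$, and then by $\sqrt h$. Rouché's theorem gives the roots

$$\sigma_0=-h\big(J/\kappa+o(1)\big),\qquad \sigma_\pm=\pm\mathrm i\sqrt{h\kappa}\,\big(1+o(1)\big).$$

Divide (18) by $\sigma_\pm$, take imaginary parts, and divide by $\operatorname{Im}\sigma_\pm$. This gives

$$2\operatorname{Re}\sigma_\pm=-h\big(d_1+d_2-J/\kappa+o(1)\big).$$

The four numbers $1,e^{2T\sigma_0},e^{2T\sigma_\pm}$ are distinct, so they are all the multipliers near $1$. The return map has all the multipliers except the trivial one, and the lemma follows. ∎

**Proof of Lemma 5.4.** Since $\|\mathbf L\|\le2\Delta$, formula (3) gives

$$\mathbf H(s)=s^{-1}\mathbf I-s^{-2}(\mathbf I+\mathbf L)+O(|s|^{-3})$$

for large $|s|$, uniformly in the graph. By Cauchy's estimate, this expansion may be differentiated. As the players are adjacent,

$$\Gamma_i(s)=nK_i\big(s^{-1}-g_is^{-2}+O(|s|^{-3})\big),\qquad K_i=\frac{\rho\delta_j}{\delta_in_j}.$$

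Here $g_i\ge2$ equals $1+n_i$ minus the number of common neighbors of the players. There are finitely many possible values of $(n_1,n_2,g_1,g_2)$, so we may fix them and let $n\to\infty$.

Put $\omega=\sqrt n\,\Omega$ and $\vartheta=\pi+\beta/\sqrt n$. Over odd integers, $\sum4/(\pi^2m^2)=1$ and $\sum4/(\pi^2m^4)=\pi^2/12$. Dominated convergence gives, locally uniformly in $\Omega>0$ and $\beta$,

$$F_1\to d_1-K_1\Big(\frac\beta\Omega+\frac{\pi^2g_1}{12\Omega^2}\Big),\qquad F_2\to d_2-K_2\Big(-\frac\beta\Omega+\frac{\pi^2g_2}{12\Omega^2}\Big).$$

The limit has a nondegenerate zero, at which

$$\frac{\pi^2(g_1+g_2)}{12\Omega^2}=\frac{d_1}{K_1}+\frac{d_2}{K_2}.$$

By Section 2.2, $F$ has zeros converging to it in these variables. At those zeros, (17) and the expansion give

$$\kappa_i/n\to K_i,\qquad \omega\partial_\omega F_i\to d_i+\frac{\pi^2K_ig_i}{12\Omega^2}.$$

Consequently $J/n\to2(d_1K_2+d_2K_1)>0$, and

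$$\frac{\kappa(d_1+d_2)-J}{n}\to(d_1-d_2)(K_1-K_2)=\frac{2\rho\chi}{\delta_1\delta_2}.\qquad∎$$

**Proof of Theorem 5.5.** Fix $\epsilon$ so small that Lemmas 5.3 and 5.4 give a periodic orbit of (13). Choose a point of it with $|\theta_1|,|\theta_2|<1$, and take a local section through this point on which $\theta_1$ is constant. Let $Z$ be the vector $(\theta_2,\xi_1,\xi_2,\zeta)$ minus its value at that point. Let $\Pi$ be the return map, so that $\Pi(0)=0$, and put $\mathbf T=D\Pi(0)$.

*Step 1: comparison with the billiard.* For the algorithm, put $\hat t=t+t_0$ and $\zeta=\epsilon\eta/\hat t$, where $t_0$ will be large. Suppose that $|\ell_i-\delta_i\hat t|\le1$ and $|r|\le1$. The first of these conditions is preserved in time. By (9),

$$\zeta'=\mathbf A\zeta+\sum_i\mathbf B_i\frac{\ell_i}{\hat t}\xi_i-\frac{\epsilon\zeta}{\hat t},\qquad \Phi_i=-h\Big(d_i\xi_i+\frac{\hat t}{\ell_i}(\mathbf C\zeta)_i+\frac{\epsilon(b_i+r_i)}{\ell_i}\Big).$$

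We claim that a solution starting on the section near $Z=0$ returns to it at $\Pi(Z)+o(1)$ as $\hat t\to\infty$, uniformly in $Z$. We also claim that along the way $\theta,u,\zeta$ differ by $o(1)$ from the solution of (13).

To see this, take any sequence of such solutions with convergent $Z$ and $\hat t\to\infty$. Initially $W_i\to0$. Gronwall's inequality bounds $u_1^2+u_2^2+|\zeta|^2$ on bounded $\tau$-intervals, so Lemma 5.2 applies. Passing to the limit in the integrated equations for $u_i^2$ and $\zeta$ shows that every subsequential limit solves (13) while $u_i>0$.

Near the orbit, solutions of (13) are unique and keep $u_i>0$. The return is transversal and occurs where $\xi$ converges uniformly. This proves the claim.

*Step 2: the case $\chi>0$.* Choose a norm and a small ball in which $\|\Pi(Z)\|\le q\|Z\|$ with $q<1$. For large $t_0$, Step 1 shows that the returns $Z_m$ of the algorithm stay in the ball and satisfy $\|Z_{m+1}\|\le q\|Z_m\|+o(1)$. Hence $Z_m\to0$.

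Take the calibrated state with $Z=0$ and $\ell_i=\delta_it_0$. Its first return lies inside the ball, so every nearby initial state also reaches the section inside the ball.

It remains to check that $|r|\le1$ for these states. As long as this inequality holds, the solution stays near the orbit and $|\eta(t)|\le C(t+t_0)$. By (11), $|r|\le1/2$ on that interval if $\beta$ is small enough. So the inequality holds for all time, and $Z_m\to0$ for an open set of initial states.

*Step 3: the case $\chi<0$.* Use calibrated states with $\ell_i=\delta_i\hat t$. Such a state is determined by $(Z,\hat t)$. Its return point and return time are continuous in $(Z,\hat t)$.

Write the return point as $\mathbf TZ+\mathcal R(Z,\hat t)$. For any $\beta>0$, on a sufficiently small closed ball we have $|\mathcal R|\le\beta|Z|+o(1)$ as $\hat t\to\infty$.

Let $\mathbf P_s,\mathbf P_u$ be the stable and unstable projections of $\mathbf T$. Put $\mathbf K_m=\mathbf T^m\mathbf P_s$ for $m\ge0$ and $\mathbf K_m=-\mathbf T^m\mathbf P_u$ for $m<0$. Choose $\beta$ with $\beta\sum_m\|\mathbf K_m\|\le1/2$.

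Given any sequence $(Z_m)_{m\ge0}$ in the ball, define $\hat t_0=t_0$ and let $\hat t_{m+1}$ be the return time from $(Z_m,\hat t_m)$. Map the sequence to

$$\Big(\sum_{l\ge0}\mathbf K_{m-1-l}\,\mathcal R(Z_l,\hat t_l)\Big)_{m\ge0}.$$

For large $t_0$, this map sends the compact convex product of balls into itself, and it is continuous in the product topology. By the Schauder–Tychonoff theorem it has a fixed point.

The fixed point satisfies $Z_{m+1}=\mathbf TZ_m+\mathcal R(Z_m,\hat t_m)$, so it is the sequence of returns of a solution. It also satisfies $\limsup|Z_m|\le\frac12\limsup|Z_m|$, so $Z_m\to0$.

*Step 4: asymptotics.* In both cases the solution approaches the periodic orbit in the sense of Step 1. Since $x_i=\ell_i\xi_i/\epsilon$,

$$\limsup_{t\to\infty}\frac{|x_i|}{t}=\frac{\delta_i}{\epsilon}\max u_i,$$

where the maximum is over the orbit. Lemmas 5.3 and 5.4 now give assertion 1. Finally, $t^{-1}\int_0^tx_i\,ds=\delta_i\theta_i+o(1)$, and $\theta_i$ sweeps $[-1,1]$ in every period of the orbit. This gives assertion 2. ∎

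**Proof of Theorem 6.1.** Here $r=0$, and constants do not depend on $\epsilon$. Put $e=\eta+\mathbf A^{-1}\mathbf Bx$, and choose coordinates in which $e^\top\mathbf Ae\le-a|e|^2$. Then

$$\dot x=-k(\mathbf Qx+\mathbf Ce+b+\nu),\qquad \dot e=\mathbf Ae/\epsilon+\mathbf A^{-1}\mathbf B\dot x. \tag{19}$$

*Step 1: an ultimate bound.* Let $\mathcal E=|x|^2/(2k)+\bar\lambda$ and $q_i=\frac12\log(\lambda_i^+/\lambda_i^-)$, so that $\dot q_i=x_i$. Let $\varsigma_i$ be $q_i/\Lambda$ clipped to $[-1,1]$. Then $\varsigma_i\nu_i\ge0$.

If $|q_i|\ge\Lambda$, then $\varsigma_i\nu_i\ge(\lambda_i^++\lambda_i^-)/2$. If $|q_i|<\Lambda$, then $\lambda_i^\pm\le\epsilon^{-3/2}$, because $\lambda_i^+\lambda_i^-\le1/\epsilon$ for all time. Using (1) and (19), for small $\epsilon$ and almost every $t$ we get

$$\begin{aligned}\dot{\mathcal E}&\le-a\mathcal E+C+C|x||e|,\\ \tfrac d{dt}|e|&\le-a|e|/\epsilon+C(1+|x|+\bar\lambda),\\ \tfrac d{dt}(\varsigma^\top x)&\le|x|^2/\Lambda+C(|x|+|e|+\epsilon^{-3/2})-k\bar\lambda/2.\end{aligned}$$

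With these $a,C$, put $C_1=(C+2)/a$ and $C_2=2CC_1/k$. Choose $X_1>0$ so that $C_2X_1|x|^2\le a\mathcal E/4$ always holds, and define

$$U=\mathcal E+X_1\Lambda\big(C_1|e|+C_2\varsigma^\top x\big).$$

Suppose $|x|\le X_1\Lambda/\epsilon$. The choice of $C_1$ absorbs the term $C|x||e|$, and the choice of $C_2$ cancels the terms in $\Lambda\bar\lambda$. Young's inequality handles the terms in $\Lambda|x|$. We obtain, for small $\epsilon$,

$$\dot U\le-\frac a2\mathcal E-\frac{X_1\Lambda|e|}\epsilon+C'\Lambda\epsilon^{-3/2}\le-\frac a4U+C''\Lambda\epsilon^{-3/2}.$$

Also $U\ge\mathcal E/2+C_1X_1\Lambda|e|-O(\Lambda^2)$ and $U(0)=O(X_0^2\Lambda^2/\epsilon^2)+O(\Lambda^2/\epsilon)$. If $X_0$ is a small enough multiple of $X_1$, then $|x|$ never reaches $X_1\Lambda/\epsilon$. The solution is therefore bounded, and $\mathcal E\le C\Lambda\epsilon^{-3/2}$ after some time $t_1$.

*Step 2: convergence.* All integrals below are over $[t_1,t]$, and $O(1)$ denotes a bound independent of $t$. From (6) and (19),

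$$\int(|\tilde x|^2+\mathcal S)\le C\int|e|^2+O(1),\qquad \int|e|^2\le C\epsilon^2\int|\dot x|^2+O(1). \tag{20}$$

By (1), $\tilde x^\top\dot\nu\le\bar\lambda|\tilde x|^2+|\tilde x|\mathcal S$. Multiply $\dot x=-k(\mathbf Q\tilde x+\mathbf Ce+\tilde\nu)$ by $\dot x$, and integrate the last term by parts. This gives

$$\int|\dot x|^2\le C\int|e|^2+C\Lambda\epsilon^{-3/2}\int(|\tilde x|^2+\mathcal S)+O(1).$$

Combining this with (20) yields

$$\int|e|^2\le C\Lambda\epsilon^{1/2}\int|e|^2+O(1).$$

For small $\epsilon$ it follows that $e,\tilde x,\dot x\in L^2$. Their derivatives are bounded, so all three tend to zero. Then (19) gives $\tilde\nu\to0$. ∎

**Proof of Theorem 6.2.** Since $x^*=0$, we have $b=0$. Consider the map that exchanges the players, mirrors the graph, changes the signs of $x$ and $\eta$, and swaps $\lambda^+$ with $\lambda^-$. It preserves (1), (9) and the initial state. Hence $x_2=-x_1$ for all time.

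Drop the index $1$. Put $\zeta=\epsilon\eta/\ell$ and $\mathbf B_0=\mathbf B_1-\mathbf B_2$, and let $\mathbf C_0$ be the first row of $\mathbf C$. Then (12) holds with

$$\Phi=-h(d\xi+\mathbf C_0\zeta),\qquad \zeta'=(\mathbf A-\epsilon\delta\,\mathbf I/\ell)\zeta+\mathbf B_0\xi.$$

Here $\ell=2\Lambda+\delta t$, $u(0)\to X/2$, and $\zeta(0)$ is bounded as $\epsilon\to0$.

Fix $0<u_-<X/2<u_+$. While $u\in[u_-,u_+]$, the state $\zeta$ is uniformly bounded and $u'=O(\epsilon)$.

Consider first an exact square wave $\xi$ of amplitude $u\in[u_-,u_+]$ and frequency $\pi u/2$, driving $\zeta'=\mathbf A\zeta+\mathbf B_0\xi$. Parseval's identity and the stability of $\mathbf A$ give

$$\int_0^{\bar\tau}\xi(d\xi+\mathbf C_0\zeta)\,d\tau=\bar\tau u^2R(\pi u/2)+O(1),$$

uniformly in $\bar\tau$, in the amplitude and phase, and over bounded initial values of $\zeta$.

Given $\beta>0$, choose $\bar\tau$ so that this $O(1)$ term is at most $\beta\bar\tau u_-^2/2$. We claim that for small $\epsilon$, at all times until $u$ leaves $[u_-,u_+]$,

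$$\Big|\log\frac{u(\tau+\bar\tau)}{u(\tau)}+h\bar\tau R\big(\pi u(\tau)/2\big)\Big|\le\beta h\bar\tau. \tag{21}$$

Suppose (21) fails on a sequence of windows with $\epsilon\to0$. On them $\ell\ge2\Lambda\to\infty$ and $u'\to0$. By Lemma 5.2, along a subsequence $\xi$ tends to a square wave as above and $\int W\to0$. Integrating the last equation of (12) and dividing by $h$ then contradicts the failure of (21).

For assertion 2, put $u_0=2\omega_0/\pi$, and choose $u_1>X/2$ with $R(\pi u_1/2)>0$. Take $u_-=u_0/2$, $u_+=2u_1$ and $\beta$ small. The samples $u(m\bar\tau)$ move in steps of size $O(\epsilon)$. By (21), they increase near $u_0$ and decrease near $u_1$. So $u$ stays in $[u_0-O(\epsilon),u_1+O(\epsilon)]$ forever.

We have $|\xi|\le u$. Since $\int W$ is small on every window, $|\xi|\ge u_0/2$ somewhere in every window. The relation $x_1=(2\Lambda+\delta t)\xi/\epsilon$ proves assertion 2.

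For assertion 1, choose $u_+>X/2$ with $R>0$ on $[0,\pi u_+/2]$, and take $\beta$ less than half the minimum of $R$ there. By (21), $u$ falls to any fixed $u_-$ at a time $t$ that is bounded above and below by positive constants independent of $\epsilon$.

At that time $\ell\le3\Lambda$ and $\lambda^+\lambda^-\le1$. Since $\mathbf A$ is Hurwitz and $u'=O(\epsilon)$, we also have $|\zeta|\le Cu_-+o(1)$, with $C$ independent of $u_-$. Thus

$$|x|^2+|\eta|^2+\bar\lambda\le C(u_-\Lambda/\epsilon)^2.$$

For small $u_-$, Theorem 6.1 applies from that time on. ∎
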